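# THE PROX-TIKHONOV-LIKE FORWARD-BACKWARD METHOD WITH IRREGULAR STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Ansari and Yao [*Taiwanese J. Math.*, 19 (2015), 481-503] proved that the prox-Tikhonov-like forward-backward method converges strongly to a zero of $A+B$, when one exists, in a reflexive Banach space with a uniformly Gâteaux differentiable norm and the fixed point property. Here $A$ is accretive with a range condition, and $I-\xi B$ is a nonexpansive self-mapping for $0<\xi<\gamma$. Their step sizes are bounded away from zero and have bounded variation, and their anchoring parameters vary slowly. In this paper, the same conclusion is obtained in the same setting under a weaker condition linking the two sequences. In particular, bounded variation of the steps can be deleted. We characterize the step sequences for which Halpern's two conditions suffice. We also give a necessary and sufficient condition for convergence with all non-summable anchoring sequences below a given null sequence. This last criterion is proved for arbitrary steps in $(0,\gamma]$ if the space is also uniformly convex, and otherwise for steps that stay away from one endpoint. The main tool is a square-root bound for forward-backward residuals, valid in every Banach space.

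*Key words and phrases*: Accretive operator, Forward-backward method, Halpern iteration, Strong convergence, Uniformly Gâteaux differentiable norm.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Throughout the paper we make the following assumption.

**(A)** $A\subseteq X\times X$ is accretive with $\overline{D(A)}\subseteq C\subseteq\bigcap_{t>0}R(I+tA)$. The operator $B:C\to X$ has the property $(\mathscr N)$ on $(0,\gamma)$, where $\gamma\in(0,\infty]$; that is, $I-\xi B$ is a nonexpansive self-mapping of $C$ for $0<\xi<\gamma$.

We seek a point of $Z=\{z\in C:0\in Az+Bz\}$. Building on the prox-Tikhonov method of Lehdili and Moudafi [11], Sahu, Ansari and Yao [17] studied the iteration

$$x_{n+1}=J^A_{c_n}(I-c_nB)\big((1-\alpha_n)x_n+\alpha_nfx_n\big),\tag{1.1}$$

where $f$ is a contraction on $C$. Their main result [17, Theorem 3.1] gives strong convergence when $X$ is reflexive with a uniformly Gâteaux differentiable norm, $C$ has the fixed point property, $Z\ne\emptyset$, and the parameters satisfy:

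**(H)** $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

**(C1)** condition (H) holds, $\alpha_n>0$, and either $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$;

**(C2)** $0<\varepsilon\le c_n<\gamma$ and $\sum|c_{n+1}-c_n|<\infty$.

Condition (H) goes back to Halpern [8], and the question of its sufficiency to Reich [15]. Suzuki [19] showed that it suffices for a fixed averaged mapping. For variable steps, the closest results known to us use uniform convexity. López, Martín-Márquez, Wang and Xu [12] treated a Halpern-type forward-backward method under (H) in uniformly convex, $q$-uniformly smooth spaces, with steps bounded away from both ends of their admissible interval. Aoyama and Toyoda [2] treated $B=0$ under (H) and $\inf c_n>0$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm; see also [10].

The purpose of this paper is to find out how irregular the parameters may be in the setting of [17], where no convexity of the norm is available. Theorem 4.1 proves convergence under (H) and one further condition. For finite $\gamma$ and steps in $(0,\gamma]$, we obtain the following.

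1. Under (C1), every step sequence with $\inf c_n>0$ gives convergence.
2. Condition (H) alone suffices for all problems if and only if there are $L$ and $\varepsilon>0$ such that any $L$ consecutive steps include one in $[\varepsilon,\gamma-\varepsilon]$.
3. Under (H), the steps may approach $0$ and $\gamma$ in any order, provided $\alpha_n=o(c_n^2(\gamma-c_n))$. Theorem 5.1 gives the exact condition of this type when the space is uniformly convex or the steps stay away from one endpoint.

Section 2 contains preliminaries. Section 3 estimates the residuals of the iteration without anchoring. Section 4 proves the main theorem, Section 5 deals with necessity, and Section 6 gives applications.

## 2. Preliminaries and Notations

### 2.1. Geometry of Banach spaces

Let $J$ be the normalized duality mapping. If $X$ is smooth, then $J$ is single-valued and

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$

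If the norm is uniformly Gâteaux differentiable, then $x\mapsto\langle y,Jx\rangle$ is uniformly continuous on bounded sets for each $y\in X$. In a smooth space, a retraction $Q:C\to Z$ is sunny and nonexpansive if and only if $\langle u-Qu,J(q-Qu)\rangle\le0$ for all $u\in C$, $q\in Z$, and there is at most one such retraction [7, Lemma 13.1].

The set $C$ has the *fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. This is classical in uniformly convex and in uniformly smooth spaces.

**Remark 2.1.** According to the preprint [13, Theorem 1.1], this property holds in every reflexive space, so it can be deleted from all our hypotheses. We keep it so that no proof depends on that preprint.

**Lemma 2.1.** [22, Theorem 2]. *Let $X$ be uniformly convex and $\rho>0$. There is a continuous strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that, for $\|x\|,\|y\|\le\rho$ and $\theta\in[0,1]$,*

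$$\|\theta x+(1-\theta)y\|^2\le\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)g(\|x-y\|).$$

### 2.2. Accretive operators

Accretivity of $A$ means that $\|x-y\|\le\|x-y+t(a-b)\|$ for $a\in Ax$, $b\in Ay$ and $t>0$. In a smooth space this is equivalent to $\langle a-b,J(x-y)\rangle\ge0$. The resolvent $J_c^A=(I+cA)^{-1}$ is nonexpansive on $R(I+cA)$.

Put $\omega=1/\gamma$, with $1/\infty=0$. A *step* is a real number $c$ with $0<c\le\gamma$. Letting $\xi\to\gamma$ in (A), we see that $I-cB$ is a nonexpansive self-mapping of $C$ for every step $c$, and that

$$\|\omega(x-y)-(Bx-By)\|\le\omega\|x-y\|,\qquad x,y\in C.\tag{2.2}$$

Hence $T_c=J_c^A(I-cB)$ is a nonexpansive self-mapping of $C$ with fixed point set $Z$. For $x\in D(A)$ write

$$\operatorname{res}(x)=\inf\{\|v\|:v\in Ax+Bx\}.$$

Part (b) below is due to Contreras and Peypouquet [6, Lemma 5.1 and Remark 2.1], who work in spaces with a 2-uniformly convex dual. We include a proof for any norm.

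**Lemma 2.2.** *Let $c,d$ be steps and $x,y\in C$.*

(a) *$\operatorname{res}(T_cx)\le\|x-T_cx\|/c$. If $x\in D(A)$, then $\|x-T_cx\|/c\le\operatorname{res}(x)$.*

(b) *With $\Lambda=1/c+1/d-\omega$,*

$$\Lambda\|T_cx-T_dy\|\le\Big(\frac1c-\omega\Big)\|x-T_dy\|+\Big(\frac1d-\omega\Big)\|T_cx-y\|+\omega\|x-y\|.$$

*Proof.* Put $x^+=T_cx$ and $y^+=T_dy$. Then

$$a=\frac{x-x^+}{c}-Bx\in Ax^+,\qquad b=\frac{y-y^+}{d}-By\in Ay^+.$$

(a) We have $c(a+Bx^+)=(I-cB)x-(I-cB)x^+$, which gives the first inequality. If $v\in Ax+Bx$, then $x=J_c^A(x-cBx+cv)$, which gives the second.

(b) By accretivity, $\Lambda\|x^+-y^+\|\le\|\Lambda(x^+-y^+)+a-b\|$. The vector on the right equals

$$\Big(\frac1c-\omega\Big)(x-y^+)+\Big(\frac1d-\omega\Big)(x^+-y)+\big[\omega(x-y)-(Bx-By)\big].$$

Now use (2.2). ∎

### 2.3. The Tikhonov path

Part (a) of the next lemma is the theorem of Reich [14] and Takahashi and Ueda [21], applied to $A+B$. We recall the proof for completeness.

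**Lemma 2.3.** *Let $X$ be reflexive with a uniformly Gâteaux differentiable norm, let $C$ have the fixed point property, and let $Z\neq\emptyset$ and $u\in C$.*

(a) *For each $t>0$ there is $z_t\in D(A)$ with $t(u-z_t)\in Az_t+Bz_t$, and $\|z_t-q\|\le\|u-q\|$ for $q\in Z$. There is a sunny nonexpansive retraction $Q:C\to Z$, and $z_t\to Qu$ as $t\to0$.*

(b) *Put $\psi_t(x)=\langle u-z_t,J(x-z_t)\rangle$. For every step $c$,*

$$t\,\psi_t(x)\le\operatorname{res}(x)\,\|x-z_t\|,\qquad x\in D(A),\tag{2.3}$$

$$2ct\,\psi_t(T_cx)\le\|x-z_t\|^2-\|T_cx-z_t\|^2,\qquad x\in C.\tag{2.4}$$

*Proof.* Fix $\xi\in(0,\gamma)$. Since $I-\xi B$ is nonexpansive, $\langle Bx-By,J(x-y)\rangle\ge0$. Thus $A+B$ is accretive.

(a) Put $s=\xi t/(1+\xi t)$. The mapping

$$z\mapsto J^A_{(1-s)\xi}\big((1-s)(I-\xi B)z+su\big)$$

is a contraction of $C$, and its fixed point $z_t$ satisfies the inclusion. For $q\in Z$, accretivity gives

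$$\|z_t-q\|^2\le\langle u-q,J(z_t-q)\rangle.\tag{2.5}$$

So $\|z_t-q\|\le\|u-q\|$, and $\|z_t-T_\xi z_t\|\to0$ by Lemma 2.2(a).

Let $t_k\to0$ and let $\mathcal F$ be a free ultrafilter on $\mathbb N$. The minimizers over $C$ of $x\mapsto\lim_{\mathcal F}\|z_{t_k}-x\|^2$ form a nonempty bounded closed convex $T_\xi$-invariant set. This set therefore contains some $q\in Z$. Minimality and (2.1) give

$$\lim_{\mathcal F}\langle u-q,J(z_{t_k}-q-\theta(u-q))\rangle\le0,\qquad0<\theta<1.$$

Letting $\theta\to0$ and using (2.5), we find a subsequence of $\{z_{t_k}\}$ that converges to $q$.

By (2.5), every such limit $q$ satisfies $\langle u-q,J(q'-q)\rangle\le0$ for all $q'\in Z$. Adding these inequalities for two limits shows that they coincide. Hence $z_t$ converges, and its limit defines the required retraction.

(b) Inequality (2.3) follows from the accretivity of $A+B$. Put $x^+=T_cx$ and $z=z_t$. The accretivity of $A$ gives

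$$ct\,\psi_t(x^+)\le\big\langle(I-cB)x-(I-cB)z-(x^+-z),J(x^+-z)\big\rangle\le\|x-z\|\,\|x^+-z\|-\|x^+-z\|^2,$$

and (2.4) follows. ∎

### 2.4. Blocks of indices

A *block* is a nonempty finite set $K$ of consecutive indices. For a sequence $\{a_k\}$ and a finite set $K$ we write $a(K)=\sum_{k\in K}a_k$. A nonnegative quantity *tends to $0$ along* a family of blocks if, for each $\delta>0$, it is at most $\delta$ on all blocks of the family with $\min K$ large enough.

Given steps $c_k$, put

$$\lambda_k=\min\{c_k,1\},\qquad\mu_k=1-\omega c_k,$$

$$V(K)=\sum_{k\in K}\lambda_k^2\mu_k,\qquad W(K)=\min\Big\{\sum_{k\in K}\lambda_k^2,\ \sum_{k\in K}\lambda_k\mu_k\Big\}.$$

Then $V\le W$. Both functions increase with $K$ and are at most $1$ on singletons.

Let $G$ be $V$ or $W$. To *cut $K$ by $G$* is to remove from $K$, repeatedly, its shortest initial segment with $G\ge1$; the last piece may have $G<1$. Each piece is a union of at most two blocks with $G\le1$.

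**Lemma 2.4.** *Let (H) hold and $\theta\in(0,1]$. Let $\Delta_n,e_n\ge0$ satisfy $\Delta_{n+1}\le(1-\theta\alpha_n)\Delta_n+e_n$. If $e(K)\to0$ along the blocks with $\alpha(K)\le1$, then $\Delta_n\to0$.*

*Proof.* Partition a tail of $\mathbb N$ into blocks $K=\{m,\dots,n\}$ with $1/2\le\alpha(K)\le1$. Then $\Delta_{n+1}\le\exp(-\theta/2)\Delta_m+e(K)$, and $\Delta_k\le\Delta_m+e(K)$ for $k\in K$. The assertion follows. ∎

## 3. Residual Estimates on General Banach Spaces

In this section $w_m\in C$ and

$$w_{k+1}=T_{c_k}w_k,\qquad r_k=\|w_{k+1}-w_k\|/c_k,\qquad k\ge m.\tag{3.1}$$

Lemma 2.2(a) gives

$$r_{k+1}\le\operatorname{res}(w_{k+1})\le r_k.\tag{3.2}$$

Square-root bounds for residuals were obtained by Brézis and Lions [3] for $B=0$ in Hilbert spaces. For $A=0$ in normed spaces they are due to Cominetti, Soto and Vaisman [5], whose bound is better than ours for small steps. See also [16]. Our double induction follows the pattern of Kobayashi [9] and of [6], with a comparison function suggested by the random walk viewpoint of [5].

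**Theorem 3.1.** *Let $X$ be any Banach space and let (A) hold. Let $D$ be the diameter of $\{w_m,\dots,w_{N+1}\}$, and suppose that $S:=V(\{m,\dots,N-1\})\ge1$. Then*

$$\operatorname{res}(w_{N+1})\le r_N\le\frac{4D}{\sqrt S}.$$

*Proof.* Renumber so that $m=0$. Put

$$\sigma_i=\sum_{k<i}c_k,\qquad S_i=\sum_{k<i}\lambda_k^2\mu_k,\qquad\ell=\sqrt S+1.$$

Let $\Phi(s)=s(2\ell-s)$ for $0\le s\le\ell$, and $\Phi(s)=\ell^2$ for $s\ge\ell$. This function is concave, nondecreasing and continuously differentiable. We claim that, for $0\le i\le N$ and $i\le j\le N+1$,

$$\|w_i-w_j\|\le\frac DS\big[\Phi(\sigma_j-\sigma_i)+S-S_i\big].\tag{3.3}$$

We use induction on $i+j$. Put $s=\sigma_j-\sigma_i$. The claim is clear if $i=j$. It is also clear if $i=0$ or $s\ge\sqrt S$, because the bracket is then at least $S$.

So let $1\le i<j$ and $s<\sqrt S$. Put $c=c_{i-1}$, $d=c_{j-1}$, $\lambda=\lambda_{i-1}$ and $\mu=\mu_{i-1}$, and note that $s\ge d$. Apply Lemma 2.2(b) to $w_{i-1}$ and $w_{j-1}$. By the induction hypothesis, $\Lambda\|w_i-w_j\|$ is at most $D/S$ times

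$$\Big(\frac1c-\omega\Big)\Phi(s+c)+\Big(\frac1d-\omega\Big)\Phi(s-d)+\omega\Phi(s+c-d)+\frac{\lambda^2\mu}{c}+\Lambda(S-S_i).\tag{3.4}$$

Since $\Phi$ is concave and $\Phi''=-2$ on $[s,s+1]$,

$$\Phi(s+c)\le\Phi(s)+c\,\Phi'(s)-\lambda^2.$$

Bound the other two values of $\Phi$ by the tangent line at $s$. The coefficient of $\Phi'(s)$ is then

$$(1-\omega c)-(1-\omega d)+\omega(c-d)=0.$$

Moreover, $(1/c-\omega)\lambda^2=\lambda^2\mu/c$. Hence (3.4) is at most $\Lambda[\Phi(s)+S-S_i]$, which proves (3.3).

For $(i,j)=(N,N+1)$ we obtain $c_Nr_N\le(D/S)\Phi(c_N)\le2\ell c_ND/S$. Since $\ell\le2\sqrt S$, the theorem follows from (3.2). ∎

If very short steps are mixed with steps close to $\gamma$, then $W$ can be large while $V$ is small. Uniform convexity lets us use $W$.

**Proposition 3.1.** *Let $X$ be uniformly convex, let (A) hold, and let $p\in Z$ and $\rho,\eta>0$. There is $L\in\mathbb N$ with the following property. If $\|w_m-p\|\le\rho$ and $\{m,\dots,N-1\}$ contains $L$ disjoint blocks with $W\ge1$, then $r_N\le\eta$.*

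*Proof.* The orbit stays within distance $\rho$ of $p$. If $\gamma=\infty$, then $W=V$ and Theorem 3.1 applies. So let $\gamma<\infty$, and suppose that $r_N>\eta$. Then $r_k>\eta$ for $m\le k\le N$, and Theorem 3.1 gives $V(\{m,\dots,N-1\})\le1+(8\rho/\eta)^2$.

Put $\Delta_k=\|w_k-p\|^2-\|w_{k+1}-p\|^2\ge0$, so that $\sum\Delta_k\le\rho^2$. Group the $L$ blocks into consecutive pairs. We find a block $H$ containing two disjoint blocks $K,K'$, with $K$ to the left of $K'$, such that $W(K),W(K')\ge1$ and

$$V(H)+\Delta(H)\le\delta:=\frac{1+(8\rho/\eta)^2+\rho^2}{\lfloor L/2\rfloor}.$$

We show that this is impossible when $\delta$ is small enough in terms of $X,\gamma,\rho,\eta$.

Set $\beta_k=Bw_k-Bp$ and $a_k=(w_k-w_{k+1})/c_k-\beta_k$. Then $a_k-Bp\in Aw_{k+1}$ and $-Bp\in Ap$. Consider

$$y_k:=w_{k+1}-p+c_ka_k=\mu_k(w_k-p)+(1-\mu_k)(w_k-p-\gamma\beta_k).$$

We have $\|w_k-p-\gamma\beta_k\|\le\|w_k-p\|$. By accretivity, $\|w_{k+1}-p\|\le\|(w_{k+1}-p+y_k)/2\|$. Two applications of Lemma 2.1 give

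$$\Delta_k\ge\frac{c_k\mu_k}{\gamma}\,g(\gamma\|\beta_k\|)+\frac12\,g(c_k\|a_k\|).\tag{3.5}$$

Call $k$ *long* if $c_k\ge\gamma/2$, and *short* otherwise. Assume $\delta<\frac12\min\{\gamma/2,1\}$. Then $K$ contains a long index, since otherwise $V(K)\ge1/2$. The long indices of $K'$ contribute at most $1/2$ to $\sum_{K'}\lambda_k\mu_k$. Hence the short steps of $K'$ have sum at least $1/2$.

Put $\tau=\min\{1/2,\eta\gamma^2/(24\rho)\}$. Consider the short indices $i\in H$ that follow the first long index of $H$, and let $l(i)$ be the last long index before $i$. Let $P$ consist of those $i$ for which $\sum_{l(i)<k<i}c_k\le\tau$. Then $c(P)\ge\tau$. Indeed, if all the indices considered belong to $P$, then $c(P)\ge1/2$. Otherwise, let $i$ be the first one outside $P$. The indices between $l(i)$ and $i$ belong to $P$, and their steps have sum greater than $\tau$.

By (3.5), some $i\in P$ satisfies $g(\gamma\|\beta_i\|)\le2\gamma\delta/\tau$. For $l=l(i)$ we also have $g(\gamma\|a_l\|/2)\le2\delta$. Thus $\|\beta_i\|,\|a_l\|\le\eta/3$ if $\delta$ is small enough.

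By (3.2), $\|w_i-w_{l+1}\|\le\tau r_l\le4\rho\tau/\gamma$. By (2.2), $B$ is $(2/\gamma)$-Lipschitz, so $\|\beta_i-\beta_{l+1}\|\le\eta/3$. Therefore

$$r_{l+1}\le\operatorname{res}(w_{l+1})\le\|a_l+\beta_{l+1}\|\le\eta,$$

a contradiction. ∎

## 4. Algorithms on Banach Spaces with Uniformly Gâteaux Differentiable Norms

We treat (1.1) together with its inexact version. Let $\{x_n\}\subseteq C$ satisfy

$$\big\|x_{n+1}-T_{c_n}\big((1-\alpha_n)x_n+\alpha_nfx_n\big)\big\|\le e_n.\tag{4.1}$$

For $G=V$ or $G=W$, we shall use the following conditions.

**(E)** $e(K)\to0$ along the blocks with $\alpha(K)\le1$.

**(R$_G$)** There are numbers $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that

$$s_k:=|\alpha_{k+1}-\varepsilon_kc_k|+|\varepsilon_{k+1}-\varepsilon_k|$$

satisfies $s(K)\to0$ along the blocks with $\alpha(K)\le1$ and $G(K)\le1$.

Thus $\alpha_{k+1}/c_k$ has to be close to a slowly varying sequence only on blocks where the steps provide little damping. Condition (R$_V$) implies (R$_W$).

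**Theorem 4.1.** *Let $X$ be a reflexive Banach space with a uniformly Gâteaux differentiable norm, and let $C$ have the fixed point property. Assume (A) and $Z\ne\emptyset$. Let $f$ be a contraction on $C$, let $\{c_n\}$ be a sequence of steps, and let $\{x_n\}\subseteq C$ satisfy (4.1). Suppose that (H) and (E) hold, together with one of the following:*

(a) *condition (R$_V$);*

(b) *uniform convexity of $X$ and condition (R$_W$).*

*Then $\{x_n\}$ converges strongly to the unique $x^*\in Z$ with $x^*=Qfx^*$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $Z$.*

*Proof.* Let $G=V$ in case (a) and $G=W$ in case (b). Let $p=x^*$ be the fixed point of the contraction $Qf$, and put $u=fp$. Then $Qu=p$. We proceed in four steps.

**Step 1.** *It suffices to treat $f\equiv u$ and $e_n=0$.*

This reduction follows Suzuki [20]. Let $\{x_n'\}$ be the exact iteration with constant anchor $u$ and $x_1'=x_1$. If $\kappa<1$ is a Lipschitz constant of $f$, then

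$$\|x_{n+1}-x_{n+1}'\|\le(1-(1-\kappa)\alpha_n)\|x_n-x_n'\|+\kappa\alpha_n\|x_n'-p\|+e_n.$$

By Lemma 2.4, $x_n'\to p$ implies $x_n\to p$. From now on,

$$y_n=(1-\alpha_n)x_n+\alpha_nu,\qquad x_{n+1}=T_{c_n}y_n.$$

**Step 2.** *Choice of constants.*

Take $\rho>\max\{\|x_1-p\|,\|u-p\|\}$. The convex set $E=\{x\in C:\|x-p\|\le\rho\}$ is invariant under every $T_c$, and contains $u$ and all $x_n$, $y_n$, $z_t$. Put $\varphi(x)=\langle u-p,J(x-p)\rangle$.

Fix $\eta>0$. As in [18], we compare the iterates with one point of the Tikhonov path. Since $z_t\to p$ and the norm is uniformly Gâteaux differentiable, we can fix $t>0$ such that $z=z_t$ and $\psi=\psi_t$ satisfy

$$|\varphi(x)-\psi(x)|\le\eta,\qquad x\in E.\tag{4.2}$$

Next choose $h\in(0,1/2]$ such that $4\rho^2h\le\eta$ and

$$|\varphi(x)-\varphi(x')|\le\eta\quad\text{whenever }x,x'\in E,\ \|x-x'\|\le4\rho h.\tag{4.3}$$

Finally, use Theorem 3.1 in case (a), or Proposition 3.1 in case (b), to choose $L$ with the following property. Every orbit (3.1) starting in $E$ satisfies $r_N\le t\eta/(2\rho)$ whenever $\{m,\dots,N-1\}$ contains $L$ disjoint blocks with $G\ge1$.

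By (H), a tail of $\mathbb N$ can be partitioned into blocks $K$ with $h\le\alpha(K)\le2h$.

**Step 3.** *All but finitely many of these blocks satisfy*

$$\sum_{k\in K}\alpha_k\varphi(y_k)\le4\eta\,\alpha(K).\tag{4.4}$$

Let $K=\{m,\dots,n\}$, and cut it by $G$. Let $K'=\{m,\dots,l\}$ consist of the first $L$ pieces and the index following them. If there is no such index, let $K'=K$. Then $K'$ is a union of at most $2L+1$ blocks with $G\le1$ and $\alpha\le1$. By (R$_G$),

$$s(K')\to0\quad\text{as }m\to\infty.\tag{4.5}$$

First consider $k\in K\setminus K'$. Let $\{w_k\}$ be the orbit (3.1) with $w_m=x_m$. We have $\|y_i-x_i\|\le2\rho\alpha_i$, so nonexpansiveness gives

$$\|y_k-w_k\|\le2\rho\,\alpha(K)\le4\rho h.$$

The choice of $L$ gives $\operatorname{res}(w_k)\le r_{k-1}\le t\eta/(2\rho)$. Hence $\psi(w_k)\le\eta$ by (2.3). By (4.2) and (4.3),

$$\varphi(y_k)\le3\eta,\qquad k\in K\setminus K'.\tag{4.6}$$

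For $k\in K'$, the same two inequalities give $\varphi(y_k)\le\psi(x_k)+2\eta$. Since $|\psi|\le4\rho^2$ on $E$,

$$\sum_{k=m}^l\alpha_k\psi(x_k)\le4\rho^2\big(\alpha_m+s(K')\big)+\sum_{k=m}^{l-1}\varepsilon_kc_k\psi(x_{k+1}).\tag{4.7}$$

Put $q_k=\|x_k-z\|^2\in[0,4\rho^2]$. By convexity, $\|y_k-z\|^2\le q_k+4\rho^2\alpha_k$. So (2.4) yields

$$2tc_k\psi(x_{k+1})\le q_k-q_{k+1}+4\rho^2\alpha_k.$$

Multiply by $\varepsilon_k$ and sum by parts. Since $\alpha(K)\le1$, we obtain

$$\sum_{k=m}^{l-1}\varepsilon_kc_k\psi(x_{k+1})\le\frac{2\rho^2}{t}\Big(2\sup_{k\ge m}\varepsilon_k+s(K')\Big).$$

By (4.5), the right side of (4.7) is therefore at most $\eta h\le\eta\,\alpha(K)$ for large $m$. Together with (4.6), this proves (4.4).

**Step 4.** *$\{x_n\}$ converges strongly to $p$.*

Put $\theta_k=\|x_k-p\|^2$. From (2.1),

$$\theta_{k+1}\le\|y_k-p\|^2\le(1-\alpha_k)\theta_k+2\alpha_k\varphi(y_k).\tag{4.8}$$

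Let $K=\{m,\dots,n\}$ be a block of the partition. Since $\varphi\le\rho^2$ on $E$,

$$\theta_{k'}\le\theta_k+4\rho^2h\le\theta_k+\eta,\qquad m\le k\le k'\le n+1.\tag{4.9}$$

For large $m$, summing (4.8) over $K$ and using (4.4) and (4.9) gives

$$\theta_{n+1}\le\theta_m-\alpha(K)(\theta_{n+1}-\eta)+8\eta\,\alpha(K).$$

Consequently,

$$\max\{\theta_{n+1}-9\eta,0\}\le\frac{\max\{\theta_m-9\eta,0\}}{1+h}.$$

Thus $\limsup\theta_m\le9\eta$ along the first indices of the blocks, and (4.9) gives $\limsup_k\theta_k\le10\eta$. Since $\eta$ was arbitrary, $x_k\to p$. ∎

**Corollary 4.1.** *Let $X,C,A,B,f$ and $\{x_n\}$ be as in Theorem 4.1, and assume (H) and (E). Then $x_n\to x^*$ in each of the following cases:*

(a) *(C1) holds and $\inf c_n>0$;*

(b) *$\alpha(K)\to0$ along the blocks with $V(K)\le1$, as happens when $\alpha_n=o(\lambda_n^2\mu_n)$;*

(c) *the sequence $\{\alpha_{n+1}/c_n\}$ tends to $0$ and has bounded variation.*

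*Proof.* We verify (R$_V$). In case (b) take $\varepsilon_n=0$, and in case (c) take $\varepsilon_n=\alpha_{n+1}/c_n$.

In case (a), put $\underline\lambda=\inf\lambda_n>0$ and $\varepsilon_n=\omega\alpha_{n+1}$. On a block with $V(K)\le1$,

$$\sum_{k\in K}|\alpha_{k+1}-\varepsilon_kc_k|=\sum_{k\in K}\alpha_{k+1}\mu_k\le\underline\lambda^{-2}\sup_{k\in K}\alpha_{k+1}.$$

Either alternative in (C1) makes $\sum_{k\in K}|\alpha_{k+2}-\alpha_{k+1}|$ tend to $0$ along the blocks with $\alpha(K)\le1$. ∎

**Remark 4.1.** Part (a) is [17, Theorem 3.1] with the summability requirement in (C2) deleted and the endpoint $c_n=\gamma$ allowed. It also contains the inexact version [17, Theorem 3.2], because summable errors and errors of order $o(\alpha_n)$ satisfy (E). Part (c) is a discrete Banach space counterpart of the bounded variation condition of Cominetti, Peypouquet and Sorin [4].

**Remark 4.2.** Very few steps need to be controlled. Let $\gamma<\infty$, $\alpha_n=O(1/n)$ and $\sum\alpha_n=\infty$. Suppose that $c_{n_j}\in[\varepsilon,\gamma-\varepsilon]$ for an increasing sequence of indices with $n_{j+1}/n_j\to1$. A block with $V\le1$ contains a bounded number of the $n_j$, so (b) applies. All other steps may be arbitrary in $(0,\gamma]$.

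## 5. Necessity of the Conditions

Fix $\gamma\in(0,\infty]$ and steps $\{c_n\}$. Call $\{\alpha_n\}$ *effective* on a class of spaces if (1.1) converges strongly to $x^*$ for every $X$ in the class, all $C,A,B$ satisfying (A) with $Z\neq\emptyset$ and $C$ having the fixed point property, every contraction $f$ on $C$, and every $x_1\in C$.

Let $\mathcal G$ be the class of reflexive spaces with a uniformly Gâteaux differentiable norm, and let $\mathcal U$ be its subclass of uniformly convex spaces. The examples below use resonance with a plane rotation, an idea that appears in continuous time in [4].

**Theorem 5.1.** *Let $a_n\in[0,1]$, $a_n\to0$ and $\sum a_n=\infty$. Let $\mathcal A$ be the set of sequences with $0\le\alpha_n\le a_n$ and $\sum\alpha_n=\infty$. The following statements are equivalent:*

(a) *$a(K)\to0$ along the blocks with $W(K)\le1$.*

(b) *Every member of $\mathcal A$ is effective on $\mathcal U$.*

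(c) *Every member of $\mathcal A$ is effective on the Euclidean plane.*

*If $\inf c_n>0$ or $\inf\mu_n>0$, they are also equivalent to:*

(d) *Every member of $\mathcal A$ is effective on $\mathcal G$.*

*Proof.* Theorem 4.1(b) with $\varepsilon_n=0$ shows that (a) implies (b). Each of (b) and (d) implies (c).

If $\inf c_n>0$ or $\inf\mu_n>0$, then $W\le MV$ on all blocks, for some constant $M$. Cutting a block with $V\le1$ by $W$ therefore produces at most $M+1$ pieces. So (a) implies that $a(K)\to0$ along the blocks with $V(K)\le1$, and Corollary 4.1(b) gives (d).

It remains to show that (c) fails when (a) fails. Since $a_n\to0$, there are then $\delta>0$ and disjoint blocks $K_j$, each with at least two elements, such that

$$\delta\le a(K_j)\le1/2,\qquad W(K_j)\le1.$$

Identify the plane with $\mathbb C$, and take $C=\mathbb C$ and $f\equiv1$. After passing to a subsequence, one of the following cases holds for all $j$.

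*Case 1: $\sum_{K_j}\lambda_k^2\le1$.* Then $c_k=\lambda_k$ on $K_j$. Take $Az=iz$ and $B=0$. The mapping $T_{c_k}$ is multiplication by $\zeta_k=(1+ic_k)^{-1}$, and $\prod_{K_j}|\zeta_k|\ge\exp(-1/2)$.

*Case 2: $\gamma<\infty$ and $\sum_{K_j}\lambda_k\mu_k\le1$.* Take $A=0$ and $Bz=(1-i)z/\gamma$. Then (A) holds, and $T_{c_k}$ is multiplication by $\zeta_k=\mu_k+i(1-\mu_k)$. We have

$$|\zeta_k|^2=1-2\mu_k(1-\mu_k)\ge\exp\big(-4\mu_k(1-\mu_k)\big)$$

and $1-\mu_k\le\lambda_k\max\{1,\omega\}$. Hence $\prod_{K_j}|\zeta_k|\ge\exp(-2\max\{1,\omega\})$.

In both cases $Z=\{0\}$, $|\zeta_k|\le1$, and $\prod_{K_j}|\zeta_k|\ge\vartheta$ for some $\vartheta>0$ independent of $j$.

Write $K_j=\{m,\dots,n\}$ and $P_k=\zeta_k\cdots\zeta_n$. Divide the circle into three equal arcs. There is $F_j\subseteq K_j$ with $a(F_j)\ge\delta/3$ such that the arguments of the $P_k$, $k\in F_j$, lie in one arc. Put $\alpha_k=a_k$ on $\bigcup_jF_j$ and $\alpha_k=0$ elsewhere. Then $\{\alpha_k\}\in\mathcal A$, and

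$$x_{n+1}=P_mx_m\prod_{k=m}^n(1-\alpha_k)+\sum_{k\in F_j}\alpha_kP_k\prod_{l=k+1}^n(1-\alpha_l).$$

Each product of factors $1-\alpha_l$ is at least $1/2$. Projecting the last sum on the middle direction of the arc, we obtain

$$|x_{n+1}|+|x_m|\ge\frac{\delta\vartheta}{12}.$$

This holds for every $j$, so $\{x_k\}$ does not converge to $0$. ∎

The next theorem answers Reich's question for the method (1.1), for every sequence of steps.

**Theorem 5.2.** *The following statements are equivalent:*

(a) *There are $L\in\mathbb N$ and $\varepsilon>0$ such that every block of $L$ indices contains some $k$ with $c_k\ge\varepsilon$ and $\mu_k\ge\varepsilon$.*

(b) *Every sequence satisfying (H) is effective on $\mathcal G$.*

(c) *Every sequence satisfying (H) is effective on the Euclidean plane.*

*Proof.* Under (a), the blocks with $V\le1$ have bounded length. So Corollary 4.1(b) gives (b). Clearly (b) implies (c).

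Suppose that (a) fails. For each $j$ there is a block of $2j$ indices on which $\min\{c_k,\mu_k\}<1/j$. Its second half $K_j$ satisfies $\min K_j>j$ and $W(K_j)\le1$. Choose infinitely many disjoint $K_j$. Put $a_k=1/j$ on each chosen $K_j$, and $a_k=0$ elsewhere. Then condition (a) of Theorem 5.1 fails, and that theorem provides a sequence satisfying (H) which is not effective on the plane. ∎

**Remark 5.1.** The counterexample in Theorem 5.2 can be given positive $\alpha_n$: by Lemma 2.4, adding a small positive summable sequence changes the iterates by $o(1)$. We do not know whether (a) implies (d) in Theorem 5.1 when the steps accumulate at both $0$ and $\gamma$.

## 6. Applications

### 6.1. Application to the proximal point algorithm

The following result removes uniform convexity from the theorem of Aoyama and Toyoda [2], and weakens their condition $\inf c_n>0$.

**Corollary 6.1.** *Let $X$ and $C$ be as in Theorem 4.1, and let $A$ be as in (A) with $A^{-1}0\ne\emptyset$. Let $c_n>0$, let (H) hold, and suppose that $\alpha(K)\to0$ along the blocks with $\sum_K\min\{c_k,1\}^2\le1$. For $u,y_1\in C$, the sequence*

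$$y_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{c_n}y_n$$

*converges strongly to $Qu$.*

*Proof.* Put $x_1=y_1$ and $x_{n+1}=J^A_{c_n}y_n$. This is (1.1) with $B=0$, $\gamma=\infty$, $f\equiv u$ and anchoring parameters $0,\alpha_1,\alpha_2,\dots$. Corollary 4.1(b) gives $x_n\to Qu$, and hence $y_n\to Qu$. ∎

### 6.2. Application to inverse strongly accretive operators

**Corollary 6.2.** *Let $X$ be 2-uniformly smooth with smoothness constant $K_X$, and let $A$ be $m$-accretive. Let $B:X\to X$ satisfy $\langle Bx-By,J(x-y)\rangle\ge\nu\|Bx-By\|^2$ for some $\nu>0$, and suppose $Z\ne\emptyset$. Put $\gamma=\nu/K_X^2$, and let $f$ be a contraction on $X$ and $\varepsilon>0$. Then (1.1) converges strongly to $x^*$ for arbitrary $c_n\in[\varepsilon,\gamma]$ under (C1), and for arbitrary $c_n\in[\varepsilon,\gamma-\varepsilon]$ under (H).*

*Proof.* By [1, Lemma 2.8], $I-\xi B$ is nonexpansive for $0<\xi\le\gamma$. Apply Corollary 4.1(a) and Theorem 5.2 with $C=X$. ∎

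No relation between successive steps is required here, so each step may be chosen from the current iterate.

## References

1. K. Aoyama, H. Iiduka and W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, *Fixed Point Theory Appl.*, (2006), Article ID 35390.
2. K. Aoyama and M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.*, **220** (2017), 803-816.
3. H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329-345.
4. R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations*, **245** (2008), 3753-3763.
5. R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.*, **199** (2014), 757-772.
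6. A. Contreras and J. Peypouquet, Forward-backward approximation of evolution equations in finite and infinite horizon, arXiv:1912.06225.
7. K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Marcel Dekker, New York, 1984.
8. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
9. Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, *J. Math. Soc. Japan*, **27** (1975), 640-665.
10. U. Kohlenbach, Quantitative analysis of a Halpern-type proximal point algorithm for accretive operators in Banach spaces, *J. Nonlinear Convex Anal.*, **21** (2020), 2125-2138.
11. N. Lehdili and A. Moudafi, Combining the proximal algorithm and Tikhonov regularization, *Optimization*, **37** (1996), 239-252.
12. G. López, V. Martín-Márquez, F. Wang and H. K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, (2012), Article ID 109236.
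13. OpenAI, Fixed points of nonexpansive maps in reflexive Banach spaces, preprint, 2026, github.com/openai/math.
14. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287-292.
15. S. Reich, Some problems and results in fixed point theory, *Contemp. Math.*, **21** (1983), 179-187.
16. S. Reich and I. Shafrir, The asymptotic behavior of firmly nonexpansive mappings, *Proc. Amer. Math. Soc.*, **101** (1987), 246-250.
17. D. R. Sahu, Q. H. Ansari and J. C. Yao, The prox-Tikhonov-like forward-backward method and applications, *Taiwanese J. Math.*, **19** (2015), 481-503.
18. N. Shioji and W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641-3645.
19. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.*, **135** (2007), 99-106.
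20. T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342-352.
21. W. Takahashi and Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, *J. Math. Anal. Appl.*, **104** (1984), 546-553.
22. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127-1138.
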